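\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universality of Parametric Matrix Models\\ from Euclidean Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem for parametric matrix models due to Cook, Jammooa, Hjorth-Jensen, Lee, and Lee. The theorem says that a single eigenvalue of a Hermitian matrix, affine in the input features, can uniformly approximate any continuous real function on a compact set. Our proof rests on two observations. The distance to a finite set of points is such an eigenvalue, and a positive continuous function is close to the distance to its own graph once the input axes are stretched. The matrix is written down directly from samples of the function, and the same argument serves for any number of features. No polynomial approximation, reduction to one variable, or tensor product is needed. The output keeps a fixed position in the ordered spectrum, and the unitary version of the theorem follows at once.
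\end{abstract}

A basic question about any family of trainable models is which functions it can reach. For parametric matrix models (PMMs)~\cite{Cook}, whose outputs are defined implicitly by matrix equations, the answer is not evident from the form of the model. The simplest member of the family is the affine eigenvalue PMM. It takes real input features $c=(c_1,\ldots,c_p)$ and returns one eigenvalue of
\begin{equation}\label{eq:pmm}
M(c)=M_0+\sum_{l=1}^{p}c_lM_l ,
\end{equation}
where $M_0,\ldots,M_p$ are constant Hermitian matrices. The main theorem of Ref.~\cite{Cook} is that these models already approximate every continuous real function on a compact domain, uniformly and to any tolerance. A companion statement covers unitary models of the form $\exp[iM(c)]$.

The largest eigenvalue of $M(c)$ is convex in $c$, and it is used to fit convex functions in spectrahedral regression~\cite{OReilly}. The smallest is concave, so a general function requires a level in the interior of the spectrum. Such levels have recently been studied under the name of spectral neurons~\cite{Shtoff}, with their universality quoted from Ref.~\cite{Cook}. The argument of Ref.~\cite{Cook} is the only earlier proof known to us. It replaces the target by a polynomial, splits the polynomial into powers of linear forms, traces each power with an arrangement of steep lines, and recombines the pieces on a tensor product space.

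In this work, we replace these four stages by one geometric picture. Regard the graph of a positive function $f$ as a ceiling above the space of input features. If the ceiling slopes gently, then the distance from a point on the floor to the ceiling is nearly the height directly overhead. Any continuous ceiling can be made gentle enough by stretching the horizontal directions, and it can then be replaced by finitely many sample points. The distance to one sample point is the only positive eigenvalue of a small affine matrix. If we place $N$ of these matrices along the diagonal, one for each sample, the $N$th largest eigenvalue is the distance to the nearest sample. The complete proof is in Methods Section~\ref{sec:proof}. From analysis it uses only compactness and uniform continuity, and all eigenvectors are found by inspection.

Both ingredients have a long history. The small matrix is the Jordan--Wielandt matrix of a single column, the standard device for turning singular values into eigenvalues~\cite{StewartSun}. The resulting formula for the distance to a finite set is the diagonal case of the smallest singular value that defines the quadratic pseudospectrum of Cerjan, Loring, and Vides~\cite{Cerjan}. Approximating a function by minimizing its values plus a distance penalty is the classical method of infimal convolution~\cite{Hausdorff,Moreau}, and the square of our output is a sampled Moreau envelope of $f^2$. Our contribution is to combine these ideas into a direct proof of universality for PMMs.

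The direct construction also gives somewhat more than the original argument. The output is the $N$th largest eigenvalue throughout the domain, whereas the tensor product step does not in general preserve a fixed position in the spectrum. We explain this in Methods Section~\ref{sec:comparison}. In Methods Section~\ref{sec:properties}, we show that one constant coupling term makes the output level nondegenerate and analytic, and we bound the matrix dimension for Lipschitz targets. Neither of these two sections is needed for the proof of the theorem.

\section*{Methods}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

Vectors are columns, and $\norm{\cdot}$ is the Euclidean norm. We list the eigenvalues of an $n\times n$ Hermitian matrix $A$ from the top and with multiplicity, $\lambda_1(A)\ge\cdots\ge\lambda_n(A)$. The symbol $\bigoplus$ denotes a block diagonal matrix.

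\section{Universal Approximation by Distances}\label{sec:proof}

We prove the theorem in the following form. \emph{Let $K\subset\R^p$ be nonempty and compact, let $f:K\to\R$ be continuous, and let $\epsilon>0$. Then there are real symmetric matrices $M_0,\ldots,M_p$ and an index $N$, independent of $c$, such that the matrix in Eq.~\ref{eq:pmm} satisfies}
\begin{equation}\label{eq:theorem}
\bigl|\lambda_N(M(c))-f(c)\bigr|<\epsilon\qquad\text{for all }c\in K .
\end{equation}

We first write down the matrix. Adding a multiple of the identity to $M_0$ shifts all eigenvalues equally, so we may assume that $f>0$. By uniform continuity, choose $\delta>0$ such that $|f(c)-f(y)|<\epsilon/2$ whenever $c,y\in K$ and $\norm{c-y}<\delta$. Set the stretching factor to be $a=(\max_K f)/\delta$. By compactness, choose $y_1,\ldots,y_N\in K$ such that every point of $K$ is at distance less than $\min\{\delta,\epsilon/(2a)\}$ from one of them. Define
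\begin{equation}\label{eq:construction}
v_j(c)=\begin{pmatrix} f(y_j)\\ a\,(c-y_j)\end{pmatrix}\in\R^{p+1},
\qquad
M(c)=\bigoplus_{j=1}^{N}\begin{pmatrix}0& v_j(c)^{T}\\ v_j(c)&0\end{pmatrix}.
\end{equation}
This matrix is real symmetric, has dimension $(p+2)N$, and is affine in $c$.

Next we read off its spectrum. Each $v_j=v_j(c)$ is nonzero, and the $j$th block has the eigenvectors $(\norm{v_j},\pm v_j)$ with eigenvalues $\pm\norm{v_j}$. Its other $p$ eigenvalues are zero, since it annihilates $(0,w)$ for every $w\perp v_j$. The positive eigenvalues of $M(c)$ are therefore exactly the $N$ numbers $\norm{v_j}$, and so
\begin{equation}\label{eq:distance}
\lambda_N(M(c))=\min_{j}\norm{v_j(c)}=\min_j\sqrt{f(y_j)^2+a^2\norm{c-y_j}^2}.
\end{equation}

It remains to compare this minimum with $f(c)$ for $c\in K$. Every sample point is either near to $c$ or far from it, and in the two cases
\begin{equation}\label{eq:lower}
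\begin{aligned}
\norm{v_j(c)}&\ge f(y_j)>f(c)-\epsilon/2 &&\text{if }\norm{c-y_j}<\delta,\\
\norm{v_j(c)}&\ge a\delta\ge f(c) &&\text{if }\norm{c-y_j}\ge\delta .
\end{aligned}
\end{equation}
For the sample point closest to $c$, we also have
\begin{equation}\label{eq:upper}
\norm{v_j(c)}\le f(y_j)+a\norm{c-y_j}<f(c)+\epsilon/2+\epsilon/2 .
\end{equation}
The minimum thus lies strictly between $f(c)-\epsilon/2$ and $f(c)+\epsilon$. This proves Eq.~\ref{eq:theorem}.\hfill$\square$

\medskip
We now deduce the unitary statement of Ref.~\cite{Cook}, which asks for an eigenvalue of $\exp[iM(c)]$ that uniformly approximates $\exp[if(c)]$. Take $M(c)$ satisfying Eq.~\ref{eq:theorem}. Then $\exp[i\lambda_N(M(c))]$ is an eigenvalue of $\exp[iM(c)]$, it depends continuously on $c$, and
\begin{equation}
\bigl|e^{i\lambda_N(M(c))}-e^{if(c)}\bigr|\le\bigl|\lambda_N(M(c))-f(c)\bigr|<\epsilon\qquad\text{for all }c\in K .
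\end{equation}

Finally, Ref.~\cite{Cook} extends the conclusion to its basic PMM form, whose outputs include expectation values $w^\dagger Sw$ of a secondary matrix $S$ in a normalized eigenvector $w$ of a Hermitian or unitary primary matrix $P$. In the Hermitian case, we take $P=S=M(c)$ and the $N$th eigenvector. In the unitary case, we take $S=M(c)$ and $P=\exp[i\tau M(c)]$, with $\tau>0$ so small that the spectrum of $\tau M(c)$ lies in $(-\pi,\pi)$ for all $c\in K$. Then $P$ has the same eigenspaces as $M(c)$, and ordering them by phase gives the same order. In both cases the output is $\lambda_N(M(c))$, so both classes are universal.

\section{Comparison with the Tensor Product Proof}\label{sec:comparison}

The proof in Ref.~\cite{Cook} depends on four separate results. These are the Stone--Weierstrass theorem, the fact that powers of linear forms span the homogeneous polynomials, a one-variable theorem obtained by counting the lines that pass below a broken line, and an addition theorem based on the matrix $P_f\otimes\mathbb{I}+\mathbb{I}\otimes P_g$. The proof above uses none of them. It combines its pieces by a minimum instead of a sum, and the ordering of the eigenvalues performs that minimum automatically. For the same reason, the dimensions of the pieces add instead of multiplying.

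The two constructions also differ in how the output is identified. The addition theorem shows that $f+g$ is an eigenvalue at each $c$, but its position in the spectrum may depend on $c$. For example, $|c_1|$ is the upper eigenvalue of $P_f=\operatorname{diag}(c_1,-c_1)$, and $-|c_2|$ is the lower eigenvalue of $P_g=\operatorname{diag}(c_2,-c_2)$. At both $c=(2,1)$ and $c=(1,2)$, the combined matrix has the spectrum $3,1,-1,-3$. The sum $|c_1|-|c_2|$ is the second level at one point and the third level at the other. That route therefore needs a further argument to obtain a fixed index. In Eq.~\ref{eq:construction} the index is fixed because each block always contributes exactly one positive level.

\section{Properties of the Distance Construction}\label{sec:properties}

We close with two refinements. In both we keep the normalization $f>0$.

\subsection{Avoided Level Crossings}

The levels of different blocks in Eq.~\ref{eq:construction} may cross. As in the one-variable construction of Ref.~\cite{Cook}, a small constant coupling removes the crossings that affect the output. Let $u$ be the unit vector with entry $N^{-1/2}$ in the first position of each block and zeros elsewhere. For $0<\eta<\min_K f$, set
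\begin{equation}
M'(c)=M(c)-\eta\,uu^{T}.
\end{equation}
We show that $\lambda_N(M'(c))$ is a simple eigenvalue for every $c\in\R^p$ and differs from $\lambda_N(M(c))$ by at most $\eta$.

Fix $c$, and write $n=(p+2)N$ and $d=\lambda_N(M)$. Equation~\ref{eq:distance} gives $d>\eta$. For this rank-one perturbation, Weyl's inequalities~\cite[Section~4.3]{HornJohnson} state that
\begin{equation}
\lambda_k(M)-\eta\le\lambda_k(M')\le\lambda_k(M)\quad(k\le n),
\qquad
\lambda_k(M')\ge\lambda_{k+1}(M)\quad(k<n).
\end{equation}
They bound the shift by $\eta$ and give $\lambda_{N+1}(M')\le0<d-\eta\le\lambda_N(M')$. When $N>1$, they also give $\lambda_{N-1}(M')\ge d$. It therefore suffices to prove that $\lambda_N(M')<d$.

Choose $j$ with $\norm{v_j}=d$, and let $w$ be the eigenvector $(\norm{v_j},v_j)$ of that block, extended by zeros. Let $W$ be spanned by $w$ and the eigenvectors of $M$ with nonpositive eigenvalues, so that $\dim W=n-N+1$. The min-max principle~\cite[Section~4.2]{HornJohnson} gives
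\begin{equation}
\lambda_N(M')\le\max_{x\in W,\ \norm{x}=1}\left[x^TMx-\eta\,(u^Tx)^2\right].
\end{equation}
Here $x^TMx\le d$, with equality only if $x$ is parallel to $w$, in which case $u^Tx\ne0$. The maximum is thus less than $d$, as required. A simple root of the characteristic polynomial is real analytic in $c$ by the implicit function theorem. Using tolerance $\epsilon/2$ in Section~\ref{sec:proof} and taking $\eta<\epsilon/2$, we obtain Eq.~\ref{eq:theorem} with an output level that is nondegenerate and analytic on all of $\R^p$.

\subsection{Error and Dimension Scaling}

Suppose that $f$ has Lipschitz constant $L$, and shift it so that $1\le f\le F$. Let every point of $K$ be within distance $h>0$ of a sample point, and now take $a=h^{-1/2}$ in Eq.~\ref{eq:construction}. For $c\in K$ and every $j$, the Cauchy--Schwarz inequality gives
\begin{equation}
f(c)\le f(y_j)+L\norm{c-y_j}\le\sqrt{1+L^2h}\;\norm{v_j(c)} .
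\end{equation}
For the closest sample point, $\norm{v_j(c)}\le\sqrt{f(y_j)^2+h}\le f(y_j)+h/2\le f(c)+Lh+h/2$. Since $(1+t)^{-1/2}\ge1-t/2$ for $t\ge0$, Eq.~\ref{eq:distance} yields
\begin{equation}
-\tfrac12FL^2h\le\lambda_N(M(c))-f(c)\le\left(L+\tfrac12\right)h .
\end{equation}
On $K=[0,1]^p$, the centers of $m^p$ equal subcubes give $h=\sqrt p/(2m)$ and a matrix of dimension $(p+2)m^p$. For a fixed Lipschitz target on the cube, dimension $\mathcal{O}(\epsilon^{-p})$ therefore suffices for uniform error $\epsilon$. We make no claim that this rate is optimal.

\end{document}
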